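# The Clique Partitioning Problem: Facets with Right-hand Side 3 and Facets with Fixed Right-hand Side

Claude

*Autonomous unpublished manuscript*

In the clique partitioning problem, the vertices of an edge-weighted complete graph are divided into groups so that the total weight inside the groups is maximal. We study inequalities with integer coefficients for the associated polytope $P$. Oosten, Rutten, and Spieksma classified the facets with right-hand side 1 or 2. We treat right-hand side 3. Up to renaming vertices, all facets with right-hand side 1, 2, or 3, with exactly one exception, belong to a single class, defined by integer vertex prices and at most one odd set. For every right-hand side $k\ge1$, we show that the facets fall into finitely many classes, each governed by a core of at most $k\,16^k$ vertices, and that cores of exponential size are needed. We also prove that facet coefficients lie between $-k$ and $k$, and that partitions with at most $2k+2$ vertices in nontrivial groups decide whether an inequality defines a facet. For fixed $k$, facets can therefore be recognized in polynomial time.

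**Keywords:** polyhedral combinatorics; clique partitioning; facets; odd sets

## 1. INTRODUCTION

Let $G=(V,E)$ be a complete graph on $n$ vertices. A partition $\pi$ of $V$ has an incidence vector $\chi^\pi\in\{0,1\}^E$, whose entry $uv$ is 1 when $u$ and $v$ lie in the same part. The clique partitioning polytope is

$$P=\operatorname{conv}\{\chi^\pi \mid \pi \text{ a partition of } V\}.$$

It contains the origin and all unit vectors, so it is full-dimensional. Throughout, inequalities $a^Tx\le k$ have **integer coefficients** and an integer right-hand side.

Oosten, Rutten, and Spieksma [15, Theorems 4.1 and 4.3] showed that the facets with $k=1$ lie in one class and those with $k=2$ in five classes. We extend this classification to $k=3$, and we prove structure theorems for every $k$.

Section 2 introduces the $(p,U)$-inequalities and, more generally, inequalities covered by a template. Section 3 deals with arbitrary $k\ge1$. Theorem 3.2 gives a necessary and sufficient facet criterion, and Theorems 3.3 and 3.4 show that finitely many templates suffice and that their cores must grow exponentially. Section 4 contains the main result, Theorem 4.5: every facet with right-hand side 3 is given by a $(p,U)$-inequality or by one particular inequality on seven vertices. Our classes also contain inequalities that do not define facets. We single out the facets by the rank test of Theorem 3.2, not by closed-form conditions on the coefficients. Section 5 discusses recognition, and Section 6 concludes.

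### Related Literature

The study of $P$ began with Grötschel and Wakabayashi [9]. Deza et al. [4] described it completely for small $n$, and Müller and Schulz [14] independently settled $k=1$. Further facets appear in [2, 10, 11]. The survey in [2] records the classification of [15], and we know of no earlier one for a larger right-hand side.

Several of our tools are borrowed. The $(p,U)$-inequalities are modeled on the odd-set covers of Edmonds [5], and the reduction in Section 4 imitates the proof of the Tutte–Berge formula through Gallai's lemma (see [12]). The size bound in Lemma 3.1 is a signed form of Edwards' bound [6], proved with star partitions as in [7]. Theorems 3.3 and 3.4 adapt Tuza's set-pair method [16] and known constructions of intersecting families with large kernels (see [1, 16]).

### 1.1. Motivation

The problem also has a formulation with a variable $z_C\ge0$ for every possible part $C$, constraints $\sum_{C\ni v}z_C\le1$, and $x_{uv}=\sum_{C\ni u,v}z_C$ (see [13]). It can be strengthened by the odd-set cuts

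$$\sum_C\lfloor |C\cap U|/2\rfloor\, z_C\le\lfloor |U|/2\rfloor .$$

By Theorem 4.4, this formulation, with the cuts for $|U|\in\{3,5,7\}$, implies all facets of $P$ with right-hand side 1, 2, or 3, apart from the seven-vertex exception.

### 1.2. Notation

Fix $a\in\mathbb Z^E$. Elements of $E$ are called *pairs*, and a pair is *negative* or *zero* if its coefficient is. We reserve the word *edge* for a pair with a positive coefficient. An edge is *unit*, *double*, or *triple* if its coefficient is 1, 2, or 3. The edges and their ends form the graph $G^+$, to which the words adjacent and neighbor refer.

The *weight* of $C\subseteq V$ is $f(C)=\sum_{uv\subseteq C}a_{uv}$. The *cuts* of $C$ are the numbers $\sum_{u\in S,\,v\in C\setminus S}a_{uv}$ with $\emptyset\ne S\subsetneq C$.

A *packing* is a family of disjoint sets. We identify it with the partition in which all other vertices are singletons. Its weight is the sum of the weights of its sets, and its *order* is the number of vertices in sets of size at least 2. Let $\omega(W)$ be the largest weight of a packing inside $W$. Thus $a^Tx\le k$ is valid if and only if $\omega(V)\le k$. A *root* is a partition of weight $k$. For a vector $p$ indexed by $V$, we write $p(C)=\sum_{v\in C}p_v$.

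## 2. VALID INEQUALITIES FOR *P*

### 2.1. Atoms

An *atom* is a set of at least two vertices all of whose cuts are positive. It is connected in $G^+$. Splitting a set along a nonpositive cut loses no weight, so $\omega(W)$ is always attained by a packing of atoms.

**Lemma 2.1.** Every atom $C$ satisfies $|C|\le2f(C)$. An atom of weight 4 has at most five vertices. The atoms of weight at most 3 are those of Table 1.

TABLE 1. Small atoms. Pairs not mentioned are zero.

| Weight | Atom |
|---|---|
| 1 | A unit edge |
| 2 | A double edge |
| 2 | A *wedge* $ymz$: unit edges $ym$ and $mz$ |
| 3 | A triple edge |
| 3 | Three vertices with coefficients $1,1,1$ or $2,1,0$ |
| 3 | A *fork*: three vertices with coefficients $2,2,-1$ |
| 3 | A *claw*: three unit edges with a common end |
| 3 | A *chain*: a path of three unit edges |
| 3 | A *square*: a 4-cycle of unit edges with diagonals $0$ and $-1$ |

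**Proof.** Let $d(v)\ge1$ be the cut separating $v$ from the rest of $C$. These numbers sum to $2f(C)$, which gives the first claim. Two-vertex atoms are edges, so let $|C|\ge3$. The cut of $\{u,v\}$ gives

$$d(u)+d(v)-2a_{uv}\ge1. \tag{1}$$

Call $v$ *thin* if $d(v)=1$. By (1), thin vertices are pairwise nonadjacent.

If $|C|=3$, every coefficient is at most $f(C)-1$, which leaves the listed possibilities. Let $|C|\ge4$. If all vertices other than some $s$ are thin, they are all adjacent to $s$. Then $d(s)\ge|C|-1$ and $f(C)\ge|C|-1$, and for $f(C)\le3$ we obtain the claw. Otherwise, $2f(C)\ge|C|+2$.

For $f(C)\le3$, this forces $C=\{s,t,i,j\}$ with $d$-values $2,2,1,1$. Hence $a_{si}=a_{tj}$, $a_{sj}=a_{ti}$, $a_{st}=a_{ij}+1$, and $a_{si}+a_{sj}+a_{ij}=1$. By (1), $a_{si},a_{sj}\le1$ and $a_{ij}\le0$. So $C$ is a chain or a square.

For $f(C)=4$ and $|C|\ge6$, it forces four thin vertices and two vertices $s,t$ with $d$-value 2. By (1), edges at thin vertices are unit. If thin vertices $i,j$ share the neighbor $s$, the cut of $\{s,i,j\}$ is $-2a_{ij}$, so $a_{ij}<0$. The same holds for $t$. Every thin vertex is adjacent to $s$ or $t$. One adjacent to both would lie in three negative pairs, which is impossible. So each has exactly one neighbor and lies in no negative pair. But two of the four share a neighbor, a contradiction. ∎

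We repeatedly use the following consequence.

**(N)** An atom of weight at most 3 containing a negative pair $uv$ is a fork or a square. It has no other negative pair, and each of its other vertices is adjacent to both $u$ and $v$.

### 2.2. Templates and (*p*, *U*)-Inequalities

**Definition 2.2.** A *template* consists of a set $K\subseteq V$, its *core*, and a function $h:2^K\to\mathbb Z_{\ge0}$ with $h(\emptyset)=0$ and $h(Y)+h(Z)\le h(Y\cup Z)$ for disjoint $Y,Z$. Its *value* is $h(K)$. It *covers* $a$ if

$$f(C)\le h(C\cap K)\quad\text{for all } C\subseteq V. \tag{2}$$

**Lemma 2.3.** If (2) holds, then $a^Tx\le h(K)$ is valid. It suffices to check (2) for atoms. If $h(K)\le3$, it suffices to check it for sets of at most five vertices.

**Proof.** Summing (2) over a partition gives validity. By superadditivity, an inclusionwise minimal set $C$ violating (2) is an atom. Let $h(K)\le3$. If $f(C)\le4$, then $|C|\le5$ by Lemma 2.1. If $f(C)\ge5$, minimality gives $d(v)\ge f(C)-3$ for all $v\in C$. Hence $|C|\le2f(C)/(f(C)-3)\le5$. ∎

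Let $p\in\mathbb Z_{\ge0}^V$ and $U\subseteq V$. We call $a^Tx\le p(V)+\lfloor|U|/2\rfloor$ a *$(p,U)$-inequality* if

$$f(C)\le p(C)+\lfloor|C\cap U|/2\rfloor\quad\text{for all } C\subseteq V. \tag{3}$$

This is a special case of (2), so these inequalities are valid. The next example shows that infinitely many facets with right-hand side 3 need the set $U$.

**Example 2.4.** Let $V=\{s,q,i,j\}\cup T$ with $T\ne\emptyset$, and let $N=T\cup\{i,j\}$. Consider

$$2\sum_{v\in N}x_{sv}-2\sum_{uv\subseteq N}x_{uv}+x_{ij}+x_{qi}+x_{qj}-2x_{qs}\le3 .$$

A set consisting of $s$ and $m$ vertices of $N$ has weight $m(3-m)\le2$, plus 1 if it contains both $i$ and $j$. Adding $q$ gains nothing. A set avoiding $s$ has weight at most 1, and it has positive weight only if it contains $qi$ or $qj$. So (3) holds with $p_s=2$, all other prices zero, and $U=\{q,i,j\}$.

Let $\lambda^Tx=\lambda_0$ hold for all roots. The roots formed by an edge at $s$ and an edge at $q$ give $\lambda_{sv}=\sigma$ for all $v\in N$, and $\lambda_{qi}=\lambda_{qj}=\rho$. For $l\in T$, the roots

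$$\{sl,\ qij\},\qquad\{sij\},\qquad\{sqij\},\qquad\{sij,\ ql\}$$

give, in turn, $\lambda_{ij}=-\rho$, $\sigma=2\rho$, $\lambda_{qs}=-2\rho$, and $\lambda_{ql}=0$. For any pair $uv\neq ij$ in $N$, the set $\{s,u,v\}$ with an edge at $q$ gives $\lambda_{uv}=-2\rho$. So the inequality defines a facet.

The sets $sij$, $sl$, $qi$, $qj$ have total weight 7 and use each vertex at most twice. Hence (3) cannot hold with $p(V)=3$ and $U=\emptyset$.

### 2.3. Two Known Types on Seven Vertices

Take a cycle $u_0,\dots,u_6$ and a set $D$ of disjoint chords $u_iu_{i+3}$, with indices modulo 7. Give coefficient 1 to the cycle and to $D$. Give coefficient $-1$ to all pairs $u_iu_{i+2}$, and to $u_{i-1}u_{i+3}$ and $u_iu_{i+4}$ whenever $u_iu_{i+3}\in D$. With right-hand side 3, this is a *generalized 2-chorded 7-cycle inequality*. It is valid by [15, Theorem 2.3].

The second type is

$$\begin{aligned}&x_{12}+x_{23}+x_{34}+x_{45}+x_{15}+x_{36}+x_{67}+x_{17}\\&\quad-x_{13}-x_{24}-x_{35}-x_{14}-x_{25}-x_{26}-x_{37}-x_{16}-x_{27}-x_{57}\le3.\end{aligned}\tag{4}$$

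It defines a facet for $n=7$ [15, Example 3.4], and hence for all $n\ge7$ [3]. We call it the *theta inequality* and write $\Theta$ for its graph $G^+$.

**Lemma 2.5.** The theta inequality is not a $(p,U)$-inequality.

**Proof.** Otherwise, the vector $c$ obtained by adding 1 to $2p$ on $U$ satisfies $c(V)\le7$ and $c(C)\ge2f(C)$ for all $C$. Take the sets $346$, $12$, $15$, $17$ once, and the sets $23$, $45$, $67$ twice. They use every vertex three times and have total weight 11. This gives $21\ge22$. ∎

## 3. FACETS WITH RIGHT-HAND SIDE EQUAL TO *k*

### 3.1. A Local Criterion

**Lemma 3.1.** Suppose that all cuts of $C$ are nonnegative. Then $|a_{uv}|\le f(C)$ for every pair $uv\subseteq C$. If the nonzero pairs form a connected graph on $C$, then $|C|\le2f(C)+1$.

**Proof.** For $\sigma\in\{\pm1\}^C$, the hypothesis gives $f(C)\ge\sum a_{uv}\sigma_u\sigma_v$. Partition $C$ into sets that induce stars in the graph of nonzero pairs, allowing singletons. Choose signs so that every pair $uv$ inside a star contributes $|a_{uv}|$. Then reverse the signs of each star independently with probability $1/2$. Taking expectations shows that $f(C)$ is at least the sum of $|a_{uv}|$ over the pairs inside the stars. A single star $\{u,v\}$ gives the first claim.

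For the second claim, take a depth-first search tree. The parent of a deepest leaf, together with its children, induces a star. Remove it and repeat. This produces stars with at least two vertices each and leaves at most one vertex. Hence $f(C)\ge(|C|-1)/2$. ∎

**Theorem 3.2.** Let $a\in\mathbb Z^E$ and $k\ge1$.

(i) The inequality $a^Tx\le k$ is valid if and only if it holds for all partitions of order at most $2k+2$.

(ii) If it is valid, it defines a facet if and only if the incidence vectors of its roots of order at most $2k+2$ have rank $|E|$.

(iii) If it defines a facet, then $|a_{uv}|\le k$ for all $uv\in E$.

**Proof.** (i) Let $W$ be inclusionwise minimal with $\omega(W)>k$. An optimal packing of atoms in $W$ uses all of $W$. Let $\delta\ge1$ be the least of the numbers $d(v)$, each computed in its own atom. Then $\omega(W)\ge\delta|W|/2$. Deleting a vertex that attains $\delta$ gives

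$$k\ge\omega(W)-\delta\ge|W|/2-1 .$$

(ii) As $k>0$, we have a facet exactly when the roots span $\mathbb R^E$. So it suffices to express each root $\pi$ as a linear combination of roots of order at most $2k+2$. Every part of a root has nonnegative cuts. Call the components of its graph of nonzero pairs its *pieces*.

Splitting all parts of $\pi$ into pieces gives a root $\pi_0$, and

$$\chi^\pi-\chi^{\pi_0}=\sum_{\pi'}(\chi^{\pi'}-\chi^{\pi_0}).$$

Here $\pi'$ ranges over the roots obtained from $\pi_0$ by merging two pieces of one part of $\pi$. We may therefore assume that each part $C$ of $\pi$ has at most two pieces. By Lemma 3.1, $|C|\le2f(C)+2$.

Fix an optimal packing of atoms in each part $C$. Its weight is $f(C)$, because $\pi$ is optimal. Let $\rho$ arise by replacing all parts by these packings, and let $\pi_C$ arise by replacing all parts except $C$. These are roots, and

$$\chi^\pi-\chi^\rho=\sum_C(\chi^{\pi_C}-\chi^\rho).$$

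By Lemma 2.1, $\rho$ has order at most $2k$, and $\pi_C$ has order at most $2f(C)+2+2(k-f(C))=2k+2$.

(iii) The facet differs from the one given by $x_{uv}\ge0$, so some root has a part $C$ containing $u$ and $v$. By Lemma 3.1, $|a_{uv}|\le f(C)\le k$. ∎

**Remark.** A matching of $k+1$ unit edges shows that the bound in (i) is sharp. The coefficients $k$ and $-k$ both occur in the lifted stable set facets of [15, Corollary 2.7], so (iii) is sharp as well.

### 3.2. Finitely Many Classes

We use the skew set-pair theorem of Frankl [8]. Suppose that $|A_i|\le\alpha$, $|B_i|\le\beta$, and $A_i\cap B_i=\emptyset$ for $1\le i\le m$, and that $A_j\cap B_i\ne\emptyset$ for $j<i$. Then $m\le\binom{\alpha+\beta}{\alpha}$.

**Theorem 3.3.** Let $a\in\mathbb Z^E$ and $k\ge1$. Then $a^Tx\le k$ is valid if and only if $a$ is covered by a template of value at most $k$ whose core has at most $k\,16^k$ vertices.

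**Proof.** Sufficiency is Lemma 2.3. For necessity, assign to each atom $A$ a nonempty set $A^*\subseteq A$ such that

$$\text{atoms with pairwise disjoint starred sets have total weight at most } k. \tag{5}$$

The choice $A^*=A$ works. Take an assignment minimizing $\sum|A^*|$, and let $K=\bigcup A^*$. Let $h(Z)$ be the largest total weight of atoms whose starred sets are disjoint and lie in $Z$. This is a template of value at most $k$. It satisfies (2) for atoms, so it covers $a$.

It remains to bound $|K|$. By (5), at most $k$ vertices occur as one-element starred sets.

Let $|A^*|\ge2$ and $v\in A^*$. Deleting $v$ from $A^*$ would violate (5). So there are other atoms, of total weight between $k+1-f(A)$ and $k$, whose starred sets are disjoint and avoid $A^*\setminus\{v\}$. Let $Y(A,v)$ be the union of these starred sets. It has at most $2k$ elements. By (5), it meets $B^*$ for every atom $B$ with $f(B)=f(A)$. In particular, it contains $v$.

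Fix a weight $w\le k$, and consider the atoms of weight $w$ with $|A^*|\ge2$. Choose $A_1,\dots,A_m$ among them, for as long as possible, so that $A_i^*$ contains a vertex $v_i$ outside all earlier starred sets. The pairs $(A_i^*,\,Y(A_i,v_i)\setminus\{v_i\})$ satisfy Frankl's hypotheses with $\alpha=2w$ and $\beta=2k-1$. Therefore

$$|K|\le k+\sum_{w=1}^k2w\binom{2w+2k-1}{2w}\le2k\binom{4k}{2k}\le k\,16^k. \qquad ∎$$

For each $k$, there are only finitely many such templates up to renaming, independently of $n$. Every edge meets the core. For fixed nonempty $Z=C\cap K$, condition (2) therefore describes an inequality whose edges all meet one vertex, obtained by contracting $Z$ and deleting $K\setminus Z$. In this sense, every facet is assembled from boundedly many of the star inequalities of [15].

**Theorem 3.4.** Let $m\ge2$ and $k=4m+1$. For suitable $n$, there is a facet $a^Tx\le k$ with $a\in\mathbb Z^E$ such that every template of value at most $k$ covering $a$ has at least $2^m$ core vertices.

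**Proof.** Take vertices $s,t,w,w'$, vertices $z_\alpha$ for $\alpha\in\{0,1\}^m$, and vertices $u_{i,b},y_{i,b},y'_{i,b}$ for $1\le i\le m$ and $b\in\{0,1\}$. Put

$$C_\alpha=\{s,z_\alpha\}\cup\{y_{i,\alpha_i},u_{i,\alpha_i}\mid i\le m\},\qquad D_\alpha=\{t,z_\alpha\}\cup\{y'_{i,\alpha_i},u_{i,1-\alpha_i}\mid i\le m\}.$$

Let $F$ consist of $sw$, $tw'$, and all pairs inside some $C_\alpha$ or $D_\alpha$. Let $P_F$ be the face of $P$ on which all variables outside $F$ vanish. Set $a_{sw}=a_{tw'}=2m$. Give coefficient 1 to the other pairs of $F$ at $s$ or $t$, and coefficient 0 to the rest of $F$.

A clique of $(V,F)$ has weight at most $2m+1$, with equality only for the sets $C_\alpha$ and $D_\alpha$. Every $C_\alpha$ meets every $D_\beta$. So $a^Tx\le k$ is valid for $P_F$.

Let $\lambda^Tx=\lambda_0$, with $\lambda\in\mathbb R^F$, hold for all roots in $P_F$, and write $\lambda(C)$ for the $\lambda$-weight of a clique. A pair $e\in F$ avoiding $s$ and $t$ is disjoint from some $C_\alpha$. Adding it to the root $\{C_\alpha,tw'\}$ gives $\lambda_e=0$.

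Put $\mu=\lambda_0-\lambda_{sw}-\lambda_{tw'}$, so that $\lambda(C_\alpha)=\lambda_{sw}+\mu$. Let $C$ be a clique of weight $2m$ that contains $s$ and avoids some $D_\beta$. Comparing the roots $\{C,D_\beta\}$ and $\{sw,D_\beta\}$ gives $\lambda(C)=\lambda_{sw}$. Apply this to

$$C_\alpha\setminus\{z_\alpha\},\qquad C_\alpha\setminus\{u_{i,\alpha_i}\},\qquad (C_\alpha\setminus\{u_{i,\alpha_i},y_{i,\alpha_i}\})\cup\{u_{i,1-\alpha_i}\}.$$

The first set avoids $D_\alpha$. The other two avoid $D_\beta$, where $\beta$ differs from $\alpha$ exactly in position $i$. It follows that $\lambda=\mu$ on all unit edges at $s$, and that $\lambda_{sw}=2m\mu$. The same holds at $t$, so we have a facet of $P_F$.

Sequential lifting [15, Lemma 2.4] extends a facet of $P_F$ to a facet of $P$, keeping the right-hand side, the coefficients on $F$, and integrality. If a core omits $z_\alpha$, then $C_\alpha$ and $D_\alpha$ have disjoint intersections with it. The template then has value at least $4m+2$. ∎

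## 4. FACETS WITH RIGHT-HAND SIDE EQUAL TO 3

We now determine which templates are needed for $k=3$. Until Subsection 4.4, assume that $\omega(V)=3$.

For $p\in\mathbb Z_{\ge0}^V$, the *surplus* of a set $C$ is $f(C)-p(C)$, and the surplus of a packing is the sum over its sets. Call $p$ *admissible* if no packing has surplus above $3-p(V)$. The zero vector is admissible, and the empty packing forces $p(V)\le3$.

Fix a componentwise maximal admissible $p$, and put $r=3-p(V)$. A *member* is an atom of positive surplus. Vertices with $p_v>0$ are *priced*. Let $W$ be the set of the other vertices, and let $H$ be the graph formed by the edges inside $W$. Every edge of $H$ is a member. For $r\ge1$, the following facts hold.

**(A)** For each vertex $v$, some packing $\pi_v$ of members avoids $v$ and has surplus $r$. Otherwise $p_v$ could be raised by 1.

**(B)** No set has surplus above $r$, and a set of surplus $r$ meets every member.

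**(C)** For $v\in W$, the packing $\pi_v$ uses all $H$-neighbors of $v$, since otherwise an edge could be added. Consequently, a vertex of degree 1 in $H$ has a priced neighbor.

A set $U$ with $|U|=2r+1$ is *good* if every member of surplus $g$ contains at least $2g$ vertices of $U$. By Lemma 2.3, a good set yields (3).

### 4.1. The Case *r* = 1

**Lemma 4.1.** If $r=1$, there is a good set.

**Proof.** The members meet pairwise and, by (A), have no common vertex. By (B), $H$ is empty or is a star of unit edges whose leaves form negative pairs.

(1) *$H$ has at least two edges.* Let $m$ be its center. A member avoiding $m$ contains all leaves. By (N), there are exactly two leaves $u,v$, and the other vertices of this member are priced. So it is a fork $\{s,u,v\}$ with $p_s=2$, or a square $\{s,t,u,v\}$ with $p_s=p_t=1$.

In both cases, a priced neighbor of $m$ would form with $m$ and $u$ a set of surplus at least 2. Hence the only neighbors of $m$ are $u$ and $v$, and $\{m,u,v\}$ is good.

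(2) *$H$ is a single edge $uv$.* Call a member *one-sided* if it contains exactly one of $u,v$. Such a member contains a priced vertex. It suffices to find a third vertex lying in all one-sided members, since it forms a good set with $u$ and $v$.

If no priced vertex will do, there are two priced vertices $s,t$, a one-sided member avoiding $t$, and a one-sided member avoiding $s$. We may assume that the first contains $u$, so that $su$ is an edge. By (B), no priced vertex is adjacent to both $u$ and $v$. By (C), $v$ has a priced neighbor. So $tv$ is an edge, while $sv$ and $tu$ are not.

The one-sided members avoiding $t$ thus have the form $\{u,s\}$ or $\{u,s,i\}$. Those avoiding $s$ have the form $\{v,t\}$ or $\{v,t,j\}$. As members meet, they are exactly two wedges $usi$ and $vti$, with the same $i$.

The pair $st$ is not an edge, since $\{s,t,i\}$ would then violate (B) by missing $uv$. So a one-sided member containing $s$, $t$, and (say) $u$ is a chain $u,s,l,t$. It contains the wedge $usl$, whence $l=i$. Thus $i$ lies in all one-sided members.

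(3) *$H$ is empty.* Every member contains a priced vertex, so there are two priced vertices $s,t$. Call $S\subseteq W$ an *$s$-set* if $S\cup\{s\}$ is a member. These are the ends of double edges at $s$ and the zero pairs of neighbors of $s$ in $W$. Define $t$-sets likewise. Both kinds exist, and every $s$-set meets every $t$-set. If all of them contain a vertex $i$, then $\{s,t,i\}$ is good. Assume that there is no such vertex.

Suppose that $\{i\}$ is an $s$-set. All $t$-sets contain $i$, so some $s$-set avoids $i$. It meets a $t$-set $\{i,j\}$ in $j$, and then $f(\{s,i,j\})\ge3$, contrary to (B). By symmetry, all $s$-sets and $t$-sets are zero pairs.

If they meet pairwise, they form a triangle. Two of its sides are of the same kind, say $s$-sets, and we obtain a claw at $s$, contrary to (B). So two of the sets are disjoint, and we may assume that they are $s$-sets $S_1,S_2$.

The vertex $t$ has at most one neighbor in $S_1$, since otherwise $S_1$ would be a $t$-set missing $S_2$. The same holds for $S_2$. Hence there is exactly one $t$-set $\{i,j\}$, with $i\in S_1$ and $j\in S_2$. From $f(\{s,t,i,j\})\le3$ we get $a_{st}<0$. As there are no double edges, (N) shows that the only possible member containing $s$ and $t$ is the square $\{s,t,i,j\}$. So $\{s,i,j\}$ is good. ∎

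### 4.2. The Case *r* = 2

**Lemma 4.2.** If $r=2$, there is a good set.

**Proof.** Let $s$ be the priced vertex. Call a member *light* or *heavy* according as its surplus is 1 or 2. The light members are the unit edges of $H$ and the atoms of weight 2 containing $s$. The heavy members are the atoms of weight 2 in $W$ and the atoms of weight 3 containing $s$. By (B), $H$ has no triangle, heavy members meet all members, and the following holds.

**(D)** An edge of $H$ with both ends adjacent to $s$ meets every edge of $H$.

We show that the first two of the following three cases cannot occur.

(1) *$H$ has a double edge $uv$.* Its ends have no common neighbor, so assume that $sv$ is not an edge. Every member meets $\{u,v\}$. Hence $\pi_u$ is a single member containing $v$, and $v$ has a neighbor $z\in W\setminus\{u\}$. The only possible neighbors of $z$ are $v$ and $s$. From $f(\{u,v,z\})\le2$ we get $a_{uz}<0$.

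The packing $\pi_v$ is a single member containing $u$ and $z$. By (N), it is the fork $\{s,u,z\}$. Then the member $sz$ misses $uv$, a contradiction.

(2) *All edges of $H$ are unit, and $W$ contains a wedge $B=ymz$.* Every member meets $B$. An *outer neighbor* will mean an $H$-neighbor outside $B$.

(2.i) *Both $y$ and $z$ have outer neighbors, say $j$ and $j'$.* If $a_{mj}=0$, the wedge $jym$ must meet $zj'$. Then $j=j'$ and $f(\{y,z,m,j\})=4$. Hence $a_{mj}<0$.

The packing $\pi_y$ uses $m$ and $j$. Suppose that they lie in different members $A_m,A_j$. Both are light and meet $B$, so $z\in A_j$. If $jz$ is an edge, the wedge $yjz$ misses $A_m$. If it is not, then $A_j=\{j,s,z\}$ and $A_m$ is an edge $mi$ of $H$. Then $yj$, $zj'$, $mi$ are three disjoint members. Both outcomes are impossible.

So $m$ and $j$ lie in one member. It is not the fork $\{s,m,j\}$, because the member $sj$ would miss $B$. By (N), it is the square $\{s,z,m,j\}$, with $a_{sz}=0$ and $a_{mj}=-1$. Now $j$ is also an outer neighbor of $z$, so by symmetry $\{s,y,m,j\}$ is a square. This gives $f(\{s,y,z,m,j\})=5$, a contradiction.

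(2.ii) *Exactly one end, say $z$, has an outer neighbor.* By (C), $s$ is adjacent to $y$ and to all outer neighbors of $z$. By (D), it is adjacent to neither $m$ nor $z$. Let $A$ be the member of $\pi_m$ containing $y$. It contains $s$, the only neighbor of $y$ besides $m$.

Suppose that $m$ has an outer neighbor $i$. Its only other neighbor is $s$, so $i\in A$. Also $a_{yi}<0$, since a wedge $ymi$ would miss an edge at $z$. By (N), $A$ is the fork $\{s,y,i\}$, which misses that edge too. Hence the only neighbors of $m$ are $y$ and $z$.

The member of $\pi_y$ containing $m$ therefore contains $z$, and so it is the only member of $\pi_y$. It is a wedge $mzj$ or a chain $m,z,j,s$. Either way, $B'=mzj$ is a wedge. From $f(\{y,m,z,j\})\le2$ we get $a_{yj}<0$.

Now $A$ must meet $B'$. If $j\in A$, then $A$ is the fork $\{s,y,j\}$, which misses $mz$. Otherwise, $A$ is a chain $y,s,l,z$ with $l\ne j$, and the member $ysl$ misses $B'$. Both are impossible.

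(2.iii) *Neither end has an outer neighbor.* Then $H$ is a star at $m$, and all its leaves are adjacent to $s$. The packing $\pi_m$ is a single member containing $s$ and all these leaves. With three leaves it would be a claw, and the leaves together with $m$ would have weight 3. So the only leaves are $y$ and $z$.

From $f(\{s,m,y,z\})\le3$ we get $a_{sm}<0$. The member of $\pi_y$ containing $m$ contains $z$. It is thus the only member, so it is heavy and contains $s$. In it, $m$ lies on a single unit edge, contrary to (N).

(3) *$W$ contains no atom of weight 2.* Then two vertices with a common $H$-neighbor form a negative pair. The packing $\pi_s$ shows that $H$ has matching number 2. Light members contain no negative pair, and heavy members contain at most one. By (C), $H$ therefore has maximum degree at most 2.

Suppose that $H$ is disconnected. Then each component is a path with one or two edges. A single edge contradicts (C) and (D). For a component $i,m,j$, the packing $\pi_m$ places $i$ and $j$ in the member containing $s$. By (N), this is the fork $\{s,i,j\}$, which misses the other component. So $H$ is a path or a cycle on a set $Q$ of four or five vertices. The vertices of a heavy member that lie in $Q$ form a vertex cover of $H$.

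(3.i) *$|Q|=4$.* We claim that $Q\cup\{s\}$ is good. A light member containing $s$ meets $Q$, since $H$ has a perfect matching. Suppose that a heavy member $A$ has only two vertices in $Q$.

If $H$ is a path $i,m,m',j$, then (C) and (D) show that $s$ is adjacent to neither $m$ nor $m'$. The set $A\cap Q$ is $\{m,m'\}$, $\{i,m'\}$, or $\{m,j\}$. In each case $A$ is disconnected.

If $H$ is a cycle $u_1,\dots,u_4$, we may assume by (N) that $A$ is the fork $\{s,u_1,u_3\}$. Then $s$ is adjacent to neither $u_2$ nor $u_4$, as that would create a triangle of weight at least 4. So $\pi_{u_1}$ places $u_2$ and $u_4$ in the member containing $u_3$. This contradicts (N), because the edges of $H$ are unit.

(3.ii) *$|Q|=5$.* We claim that $Q$ is good.

If $H$ is a cycle, every vertex cover contains two negative pairs, so there is no heavy member. Deleting one vertex leaves two disjoint edges, so every light member contains two vertices of $Q$.

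If $H$ is a path $i,m,l,m',j$, then $s$ is again adjacent to neither $m$ nor $m'$. By (N), a heavy member cannot contain both, so assume that it avoids $m$. It then contains the negative pair $il$ and one of $m',j$, contrary to (N). So there is no heavy member. A light member with at most one vertex in $Q$ must meet every matching of size 2 in $H$. That vertex is therefore $m$ or $m'$, and it has no neighbor in the member, which is impossible. ∎

### 4.3. The Case *r* = 3

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. We use two standard facts (see [12]).

- Every graph has a vertex set $X$ whose deletion leaves only factor-critical components $D$, such that the matching number is $|X|+\sum_D(|D|-1)/2$.
- A factor-critical graph with more than one vertex arises from an odd cycle by adding ears of odd length.

**Lemma 4.3.** If $r=3$, then $G^+$ is a triangle-free graph on seven vertices with unit edges, and one of the following holds:

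(i) $G^+$ has a Hamiltonian cycle and there is no wedge;

(ii) after renaming vertices, $G^+=\Theta$ and $a$ is coefficientwise at most the vector of (4).

**Proof.** Here $p=0$, so every $\pi_v$ has weight 3. By (C), $G^+$ has minimum degree at least 2. By (B), every set of weight 3 is a vertex cover.

We first show that *no two vertices $s,t$ cover all edges*. Otherwise, the set $L$ of the remaining vertices of $G^+$ is completely joined to both. The packings $\pi_t$ and $\pi_s$ are then the single atoms $L\cup\{s\}$ and $L\cup\{t\}$. Hence

$$3\ge f(L\cup\{s,t\})=6-f(L)+a_{st}\ge6+a_{st}.$$

So $a_{st}\le-3$, no atom contains both $s$ and $t$, and $|L|\in\{2,3\}$. By Table 1, the edges have weight at most 2 if $|L|=2$, and weight 1 if $|L|=3$. In both cases $\pi_i$ has weight at most 2 for $i\in L$, a contradiction.

Next, *there is no triangle*. A triangle $\{q,s,t\}$ is a vertex cover, so by the previous paragraph each of its vertices has a neighbor outside it. An outside vertex $i$ has two neighbors in it, say $s$ and $t$. Then $\{s,t,i\}$ is a vertex cover too, so the outside neighbor of $q$ is $i$. These four vertices have weight at least 6, which is impossible.

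Now take $X$ as in the first fact above. The matching number is at most 3, and a nontrivial component has at least five vertices. A component with five vertices is a 5-cycle and forces $|X|\le1$. By the degree bound, $G^+$ is then a 5-cycle, possibly with one vertex duplicated. A component with seven vertices is all of $G^+$.

Otherwise, $X=\{q,s,t\}$ is a vertex cover. Let $L$ be the rest of $G^+$. For $v\in X$, Table 1 shows that $\pi_v$ uses at most three vertices of $L$. So $v$ has at most three neighbors in $L$.

Suppose that $X$ contains an edge $qs$. Every vertex of $L$ is then adjacent to $t$ and to exactly one of $q,s$. An edge $st$ or $qt$ would give a vertex cover of size 2. So $q$ and $s$ both have neighbors in $L$, and we obtain the same two graphs as before. If $X$ contains no edge, $G^+$ is bipartite with $|L|\ge3$.

This leaves five cases, of which the first four turn out to be impossible. Note that an atom of weight 2 or 3 with unit edges and no triangle contains a wedge.

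(1) *$G^+$ is a 5-cycle.* If no atom has weight 3, each $\pi_v$ is a matching. The five matchings use each edge twice and have total weight 15, which is odd. So some atom has weight 3. Being a connected vertex cover, it is a chain. Each of the two remaining edges misses a wedge of this chain, so all edges are unit. Then every $\pi_v$ is a chain, all chords are zero, and the cycle has weight 5.

(2) *$G^+$ consists of a path $q,s,j,t$ and two vertices $i,i'$ adjacent to $q$ and $t$.* The packing $\pi_t$ uses $i,i',j$, so it consists of the wedge $iqi'$ and the unit edge $sj$. By symmetry, $iti'$ is a wedge. Every atom of weight 2 meets both wedges, so all edges are unit. From $f(\{q,t,i,i'\})\le3$ we get $a_{qt}<0$.

Some member of $\pi_i$ contains a wedge, which can only be $i'qs$ or $i'tj$. By symmetry, let it be $i'qs$. Likewise, $\pi_{i'}$ yields a wedge $iqs$ or $itj$. In the first case, the claw $\{q,i,i',s\}$ misses $tj$. In the second, we have two disjoint wedges.

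(3) *$G^+$ is bipartite and $|L|\ge4$.* There are at least eight edges, so some vertex of $X$, say $q$, has exactly three neighbors. A fourth vertex $l\in L$ is adjacent to $s$ and $t$. The packing $\pi_q$ uses the three neighbors of $q$. It is not a claw, which would miss an edge at $l$. So it consists of, say, a wedge $isi'$ and an edge $ti''$. Then $\{isi',\,tl,\,qi''\}$ has weight at least 4.

(4) *$G^+$ is bipartite and $|L|=3$.* Label the sides $u_1,u_2,u_3$ and $v_1,v_2,v_3$ so that $u_iv_j$ is an edge for all $i\ne j$. Every edge lies in a perfect matching, so all edges are unit. For $\{i,j,l\}=\{1,2,3\}$, put $\xi_i=a_{u_ju_l}\le0$ and $\eta_i=a_{v_jv_l}\le0$. We record three facts.

(a) The numbers $\xi_i,\eta_i$ are not both zero. Otherwise $u_jv_iu_l$ and $v_ju_iv_l$ are disjoint wedges.

(b) If $u_jv_j$ is an edge, then $\xi_l+\eta_i\le-2$. This follows from the packing formed by $\{u_i,u_j,v_j,v_l\}$ and $u_lv_i$.

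(c) Let $\eta_j,\eta_l<0$. Then either $\eta_i=0$ and one of $u_jv_j,u_lv_l$ is an edge, or $\xi_i=0$, $\eta_i=-1$, and both are edges.

To prove (c), take a wedge inside a member of $\pi_{u_i}$. If its ends are $v_j,v_l$, we have the first alternative. Otherwise its ends are $u_j,u_l$, and its member is the only one. By (C), that member is $\{u_j,u_l,v_j,v_l\}$. By (a) and (N), it is a square.

If all $\eta_i$ were negative, the second alternative would hold for every $i$, contrary to (b). So some $\eta_i$ is zero, and by symmetry some $\xi_i$ is zero. By (a), one side has exactly one zero, say $\eta_1$. By (c), we may assume that $u_2v_2$ is an edge. By (a) and (b), $\xi_1,\xi_3<0$, so $\xi_2=0$.

Applying (c) with the sides exchanged shows that $u_1v_1$ or $u_3v_3$ is an edge. In the first case, $u_1v_1u_3$ and $v_2u_2v_3$ are disjoint wedges. In the second, (b) gives $\xi_2+\eta_1\le-2$. Both are impossible.

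(5) *$G^+$ is factor-critical on seven vertices.* Every edge lies in a matching of size 3, so all edges are unit. By the ear decomposition, $G^+$ has a Hamiltonian cycle or contains $\Theta$. Adding an edge to $\Theta$ creates a triangle or a Hamiltonian cycle.

Suppose that $u_0,\dots,u_6$ is a Hamiltonian cycle. A zero pair $u_0u_2$ would give the packing $\{u_0u_1u_2,\,u_3u_4,\,u_5u_6\}$ of weight 4. So, up to symmetry, a wedge has ends $u_0,u_3$. As there is no triangle, its center is $u_4$ or $u_6$, and the other four vertices have a perfect matching. This again gives weight 4, so (i) holds.

Finally, let $G^+=\Theta$. Each of the pairs $13,24,35,14,25,26,37,16,27$ joins the ends of a two-edge path whose complement has a perfect matching. So these pairs are negative. The pairs $46$ and $57$ are not both zero, since $436$ and $517$ would be disjoint wedges. An automorphism of $\Theta$ exchanges these two pairs, so (ii) holds. ∎

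### 4.4. The Classification

**Theorem 4.4.** Let $a\in\mathbb Z^E$, and suppose that $k=\max\{a^Tx\mid x\in P\}\le3$. Then $a^Tx\le k$ is a $(p,U)$-inequality, or else, after renaming vertices, $G^+=\Theta$ and $a$ is coefficientwise at most the vector of (4).

**Proof.** Let $k=3$. If $r=0$, take $U=\emptyset$. If $r=1$ or $r=2$, use Lemma 4.1 or Lemma 4.2. If $r=3$, use Lemma 4.3. In its case (i), all atoms are unit edges, so the seven vertices form a good set.

For $k<3$, add $3-k$ disjoint unit edges on new vertices, with all other new pairs zero. The enlarged graph is not $\Theta$, so we obtain a pair $(p,U)$. Each new edge has right-hand side at least 1 in (3). By superadditivity, the restriction of $(p,U)$ to $V$ has value at most $k$. By validity, its value is exactly $k$. ∎

**Theorem 4.5.** Every facet-defining inequality of $P$ with integer coefficients and right-hand side 3 is of one of the following types:

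(1) a $(p,U)$-inequality with $p(V)=3$ and $U=\emptyset$;

(2) a $(p,U)$-inequality with $p(V)=2$ and $|U|=3$;

(3) a $(p,U)$-inequality with $p(V)=1$ and $|U|=5$;

(4) a generalized 2-chorded 7-cycle inequality;

(5) the theta inequality.

Membership in types (1)–(3) needs to be checked only on sets of at most five vertices. Every inequality of the five types is valid, and it defines a facet if and only if its roots of order at most 8 have rank $|E|$. Among the facet-defining inequalities with integer coefficients and right-hand side 1, 2, or 3, the theta inequality is the only one, up to renaming vertices, that is not a $(p,U)$-inequality.

**Proof.** The cases $r=0,1,2$ give types (1)–(3). Let $r=3$. In case (i) of Lemma 4.3, the absence of triangles forces the edges off the cycle to be disjoint chords $u_iu_{i+3}$. The absence of wedges makes every pair with a common neighbor negative. So in both cases of the lemma, $a\le b$ for a valid inequality $b^Tx\le3$ of type (4) or (5).

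If $a_{uv}<b_{uv}$ for some pair, all roots would satisfy $x_{uv}=0$. This is impossible for a facet with positive right-hand side, so $a=b$.

The remaining statements follow from Lemmas 2.3 and 2.5, Subsection 2.3, and Theorems 3.2 and 4.4. ∎

## 5. THE COMPLEXITY OF RECOGNITION

For a fixed integer $k\ge1$, let FACET($k$) be the following problem.

**Given:** A complete graph $G=(V,E)$ and a vector $a\in\mathbb Z^E$.

**Question:** Does $a^Tx\le k$ define a facet of $P$?

**Theorem 5.1.** For each fixed $k\ge1$, FACET($k$) is solvable in polynomial time. For $k\le3$ and any facet other than a theta inequality, a pair $(p,U)$ representing it can be found in polynomial time.

**Proof.** There are $O(n^{2k+2})$ partitions of order at most $2k+2$. Evaluate them, compute the rank of the roots among them, and apply Theorem 3.2. For $k\le3$, there are $O(n^7)$ candidate pairs $(p,U)$. By Lemma 2.3, each can be tested on $O(n^5)$ sets. ∎

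## 6. CONCLUSIONS

For integer coefficients and right-hand side at most 3, vertex prices and one odd set account for all facets with positive right-hand side except the theta inequality. For every fixed right-hand side $k\ge1$, finitely many templates suffice and facets can be recognized in polynomial time, although the cores must grow exponentially with $k$.

Two questions remain open here. One is to list the templates for $k=4$. The other is to replace the rank test for types (1)–(3) of Theorem 4.5 by purely graph-theoretic conditions.
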